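\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tT}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\MSE}{MSE}

\begin{document}
\title{\bf Limiting distribution and risk of the maximum multinomial likelihood estimator in the compound mixture model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proportion of fevers caused by malaria can be estimated from parasite levels through a compound mixture model. Tian, Liang and Li introduced a maximum multinomial likelihood estimator for this model and proved root-$N$ rates, assuming a trimmed likelihood and absolutely continuous components with a common support. They left the limiting distribution open. We first prove a finite-sample error bound in the supremum norm that needs no trimming and no condition on the components. We then find the limiting distribution for all continuous components, together with an approximation that holds uniformly over them. Finally, we show that the estimated proportions have, to first order and uniformly in the components, no larger mean squared error than the binomial estimator. Without trimming, the two estimators are asymptotically equivalent and normal when the malaria support contains the nonmalaria support. In every other case the limit is not normal and the mean squared error is strictly smaller. The limiting ratio of mean squared errors is at least $1/2$, and this constant is sharp.

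\medskip\noindent\textbf{Key words:} \textit{Binomial likelihood; Isotonic regression; Parasite level; Risk dominance; Tangent cone.}

\medskip\noindent\textbf{AMS Subject Classifications:} \textit{Primary} \textbf{62G20}, \textit{Secondary} \textbf{62G05}.
\end{abstract}

\section{Introduction}

Where malaria is endemic, many children carry parasites without being ill from them, so a fever together with a positive blood slide does not settle the diagnosis. One way to estimate the share of true malaria cases is to compare parasite levels in the wet season with those in the dry season, when clinical malaria is rare. Qin and Leung (2005) describe the two independent samples by the compound mixture model
\begin{align*}
X_1,\ldots,X_m&\sim F_X(t)=pI(t\ge0)+(1-p)F_1(t),\\
Y_1,\ldots,Y_n&\sim F_Y(t)=(1-\lambda)F_X(t)+\lambda F_2(t).
\end{align*}
Here $\lambda$ is the malaria proportion in the wet season, and $p$ is the probability that a nonmalaria individual has no parasites. The cumulative distribution functions (cdfs) $F_1$ and $F_2$ on $(0,\infty)$ describe the positive levels without and with malaria. We write $N=m+n$ and $\rho=n/N$.

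The numbers of zeros already identify $(\lambda,p)$ and lead to the binomial estimator. To use the positive values as well, Qin and Leung (2005) impose a density ratio model on $F_1$ and $F_2$. Tian, Liang and Li (2025), hereafter TLL, avoid such a model by maximizing a multinomial likelihood, which extends the binomial likelihood of Qin et al.\ (2014). Their main theorem gives convergence rates, and their simulations suggest an advantage over the binomial estimator. They do not prove this advantage, and they list the limiting distribution as an open problem.

In this paper, we strengthen their theorem in three ways. Theorem~\ref{t1} replaces the rates by a finite-sample bound in the supremum norm, without trimming or conditions on $F_1$ and $F_2$. Theorem~\ref{t2} gives the limiting distribution for all continuous $F_1$ and $F_2$, and a uniform approximation. Theorem~\ref{t3} proves that the estimator of $(\lambda,p)$ dominates the binomial estimator to first order. It also determines when the gain is strict and how large it can be.

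Section~\ref{s2} reviews the estimator and the available theory. Section~\ref{s3} states our results, Section~\ref{s4} relates them to the numerical findings of TLL, and Section~\ref{s5} concludes. The proofs are in Appendices A--C.

\section{Multinomial likelihood and existing theory}\label{s2}

\subsection{The estimator}

Let $r=(1-\lambda)p$ be the probability of a zero in the second sample. The positive values in that sample have cdf $G=\alpha F_1+\beta F_2$, where
\begin{equation}\label{odds}
\alpha=\frac{r(1-p)}{p(1-r)},\qquad \beta=1-\alpha=\frac{\lambda}{1-r}.
\end{equation}
Let $m_+$ and $n_+$ count the positive values in the two samples, and let $\tilde F_1$ and $\tilde G$ be their empirical cdfs. Put $\tilde p=1-m_+/m$ and $\tilde r=1-n_+/n$. The binomial estimator is $(\tilde\lambda,\tilde p)$, where $\tilde\lambda=(1-\tilde r/\tilde p)_+$, with $\tilde\lambda=0$ if $\tilde p=0$. Substituting $(\tilde p,\tilde r)$ in the odds ratio in \eqref{odds} gives $\tilde\alpha$ and $\tilde\beta=1-\tilde\alpha$. The plug-in estimator of $F_2$ is $\tilde F_2=(\tilde G-\tilde\alpha\tilde F_1)/\tilde\beta$.

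Order the distinct positive observations as $t_1<\cdots<t_k$. For a trimming level $q\in[0,1/2)$, set
\[
T=\{t_h:\max(1,\lceil kq\rceil)\le h\le\lceil k(1-q)\rceil\}.
\]
Let $\nu_N$ be the uniform distribution on $T$, and let $\|g\|_T=\max_T|g|$. With $J(x,y)=x\log y+(1-x)\log(1-y)$, the multinomial log-likelihood of TLL, divided by the size of $T$, is
\begin{equation}\label{lik}
mJ(\tilde p,p)+nJ(\tilde r,r)+\int\big\{m_+J(\tilde F_1,F_1)+n_+J(\tilde G,G)\big\}\,d\nu_N .
\end{equation}
We write $(\hat\lambda,\hat p,\hat F_1,\hat F_2)$ for any maximizer over $\lambda,p\in[0,1]$ and cdfs $F_1,F_2$. One exists by upper semicontinuity and compactness. The induced values of $r,\alpha,\beta,G$ also carry hats. When $q=0$, we take $\hat F_j$ to be zero before $t_1$ and to change only at points of $T$.

\subsection{What is known}

TLL assume that $q>0$, that $\lambda,p,\rho\in(0,1)$, and that $F_1$ and $F_2$ are absolutely continuous and strictly increasing on a common support. Their Theorem~1 states that
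\begin{equation}\label{old}
|\hat\lambda-\lambda|+|\hat p-p|=O_p(N^{-1/2}),\qquad \int(\hat F_j-F_j)^2d\nu_N=O_p(N^{-1}),\quad j=1,2.
\end{equation}

The closest distribution theory is that of Lee et al.\ (2016). In an instrumental variable model, they show that a trimmed maximum binomial likelihood estimator has the same limit as the plug-in estimator. Patra and Sen (2016) isotonize a plug-in estimator of a mixture component. Westling, van der Laan and Carone (2020) prove that such a correction is uniformly negligible when the target has slope bounded above and away from zero. Theorem~\ref{t3}(b) below is a result of this kind. Such results do not cover the cases in which the constraints affect the limit.

In those cases one expects a projection onto a tangent cone, as in parametric problems (Chernoff, 1954; Geyer, 1994) and on flat parts of a monotone density (Carolan and Dykstra, 1999). A projection, however, need not reduce the risk of a single coordinate. It does for simply ordered normal means (Lee, 1981), but it can fail for other cones (Lee, 1988; Shinozaki and Chang, 1999; Freyberger and Kappenberg, 2026). The comparison of $\hat\lambda$ with $\tilde\lambda$ therefore needs its own argument.

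\section{Properties of the maximum multinomial likelihood estimator}\label{s3}

Throughout, $q\in[0,1/2)$ and $c\in(0,1/2)$ are fixed.

\subsection{A finite-sample bound}

Let $\Delta$ be the larger of the Kolmogorov distances from $F_X$ and $F_Y$ to the empirical cdfs of the respective samples.

\begin{theorem}\label{t1}
Suppose $p,\rho\in[c,1-c]$. Let $\lambda\in[0,1]$, and let $F_1$ and $F_2$ be arbitrary cdfs on $(0,\infty)$. There is a constant $C$, depending only on $c$, such that for every sample
\[
D:=|\hat\lambda-\lambda|+|\hat p-p|+\|\hat F_1-F_1\|_T+\lambda\|\hat F_2-F_2\|_T\le C\Delta .
\]
Consequently $P(\sqrt N D>Ct)\le4e^{-2ct^2}$ for all $t>0$ and all $N$. If $q=0$, the same holds with $\|\cdot\|_T$ replaced by the supremum over the real line.
\end{theorem}

The proof is in Appendix A. Theorem~\ref{t1} contains \eqref{old}, and it allows ties, different supports and $\lambda\in\{0,1\}$. Lemma~\ref{l1} in Appendix A also shows that $\hat\lambda\ge\tilde\lambda$ and $\hat p\ge\tilde p$ whenever both samples contain zeros and positive values.

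\subsection{Limiting distribution}

The remaining results use two conditions.
\begin{enumerate}
\item[{\bf A1}.] $\lambda,p,\rho\in[c,1-c]$.
\item[{\bf A2}.] $F_1$ and $F_2$ are continuous.
\end{enumerate}
``Uniformly'' in the theorems refers to all $(\lambda,p,\rho,F_1,F_2)$ that satisfy A1--A2.

Let $\pi_1=(1-\rho)(1-p)$, $\pi_2=\rho(1-r)$ and $H=(\pi_1F_1+\pi_2G)/(\pi_1+\pi_2)$. The likelihood uses the positive values only through their ranks. We may thus replace each positive value $t$ by $H(t)$, and \emph{from now on we work on the scale where $H(u)=u$ on $[0,1]$}. A \emph{gap} is a connected component of $(0,1)\setminus\supp F_2$ on this scale. There are no gaps if and only if $\supp F_1\subseteq\supp F_2$ on the original scale.

We first describe the Gaussian limits of the empirical quantities. Let $Z_p,Z_r,\BB_1,\BB_2$ be independent, where $\BB_1,\BB_2$ are Brownian bridges and $Z_p,Z_r$ are centred normal with variances $p(1-p)/(1-\rho)$ and $r(1-r)/\rho$. The limits for $(\tilde\lambda,\tilde p)$ and $\tilde\beta$ are
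\[
Z=\Big(\frac{(1-\lambda)Z_p-Z_r}{p},\,Z_p\Big)^\tT,\qquad
\xi=\alpha\Big\{\frac{Z_p}{p(1-p)}-\frac{Z_r}{r(1-r)}\Big\}.
\]
Let $\Sigma=\var Z$, $\sigma^2=\var\xi$ and
\[
b=\frac{\cov(Z,\xi)}{\sigma^2}=\frac{\alpha}{\sigma^2}\Big(\frac{1-\lambda}{p(1-\rho)}+\frac1{p\rho},\ \frac1{1-\rho}\Big)^\tT .
\]
Further, put
\[
U=\pi_1^{-1/2}\BB_1\circ F_1,\qquad V=\pi_2^{-1/2}\BB_2\circ G,\qquad W=V-\alpha U .
\]
The variance functions of $U$ and $W$ are $v_1=F_1(1-F_1)/\pi_1$ and $v=G(1-G)/\pi_2+\alpha^2v_1$.

Next we describe the constraints. Let $\nu$ be the uniform distribution on $(q,1-q)$, let $d\mu=d\nu/v$, and let $\cH=L^2(\mu)$ with norm $\|\cdot\|$. Note that $E\|W\|^2=1$. For $M\ge0$, define
\[
\cK_M=\{f\in\cH: MF_2+f\text{ is nondecreasing with values in }[0,M]\}.
\]
Let $\cK$ be the cone of those $f\in\cH$ that are nondecreasing on each gap, nonnegative on a gap that starts at $0$, and nonpositive on a gap that ends at $1$. These sets are closed and convex. Consider
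\[
L(x,f)=\frac{(x-\xi)^2}{\sigma^2}+\|W+x(F_1-F_2)-f\|^2 .
\]
Let $(x_N,f_N)$ minimize $L$ subject to $x\ge-\sqrt N\beta$ and $f\in\cK_{\sqrt N\beta+x}$. Let $(x_\infty,f_\infty)$ minimize $L$ over $\R\times\cK$. Both are projections onto closed convex sets, so they exist and are unique. For finite $N$ we use the continuous version of $f_N$ given by Lemma~\ref{l2}. For $N\le\infty$, set
\[
\zeta_N=Z+b(x_N-\xi),\qquad
\zeta_{1N}=U+\frac{\alpha v_1}{v}\{W+x_N(F_1-F_2)-f_N\},\qquad
\zeta_{2N}=\frac{f_N}{\beta}.
\]

\begin{theorem}\label{t2}
Assume A1--A2.
\begin{enumerate}
\item[(a)] The data and the Gaussian variables can be defined on one probability space so that
\[
\big|\sqrt N(\hat\lambda-\lambda,\hat p-p)^\tT-\zeta_N\big|+\sum_{j=1}^2\max_{t\in T\cap(q,1-q)}\big|\sqrt N(\hat F_j-F_j)(t)-\zeta_{jN}(t)\big|\to0
\]
in probability, uniformly.
\item[(b)] For fixed parameters, $\sqrt N(\hat\lambda-\lambda,\hat p-p)^\tT$ and the processes $u\mapsto\sqrt N(\hat F_j-F_j)(t_{\lceil ku\rceil})$, $j=1,2$, converge jointly in distribution to $(\zeta_\infty,\zeta_{1\infty},\zeta_{2\infty})$ in $\R^2\times L^2(\nu)^2$.
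\end{enumerate}
\end{theorem}

The proof is in Appendix B. In particular, $N$ times the integral in \eqref{old} converges in distribution to $\int\zeta_{j\infty}^2d\nu$. Part (a) also covers components that change with $N$, such as an $F_2$ that is strictly increasing but nearly flat on an interval.

\subsection{Comparison with the binomial estimator}

We write $\MSE$ for the mean squared error, or the mean squared error matrix of a vector. Let $d_N=\sigma^2-Ex_N^2$ for $N\le\infty$.

\begin{theorem}\label{t3}
Assume A1--A2.
\begin{enumerate}
\item[(a)] Uniformly,
\[
N\MSE(\tilde\lambda,\tilde p)=\Sigma+o(1),\qquad N\MSE(\hat\lambda,\hat p)=\Sigma-d_Nbb^\tT+o(1).
\]
For fixed parameters, $d_N\to d_\infty$. For every $N\le\infty$, we have $x_N\ge\xi$ and
\begin{equation}\label{gain}
\frac{E(x_N-\xi)^2}{200}\le d_N\le\frac{\sigma^2}{2}.
\end{equation}
\item[(b)] Fix the parameters. If no gap meets $(q,1-q)$, then $d_\infty=0$, $\zeta_\infty=Z$, $\zeta_{1\infty}=U$ and $\zeta_{2\infty}=\{W+\xi(F_1-F_2)\}/\beta$. If there are no gaps at all, then moreover
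\[
|\hat\lambda-\tilde\lambda|+|\hat p-\tilde p|+\|\hat F_1-\tilde F_1\|_T+\|\hat F_2-\tilde F_2\|_T=o_p(N^{-1/2}).
\]
\item[(c)] If some gap meets $(q,1-q)$, then $x_\infty>\xi$ almost surely and $d_\infty>0$. Each coordinate of $\zeta_\infty$ has positive mean and is not normal.
\item[(d)] For fixed parameters, $\lim_N\MSE(\hat\lambda)/\MSE(\tilde\lambda)\in[1/2,1]$. If $q=0$ and $\supp F_1\not\subseteq\supp F_2$, this limit tends to $1/2$ as $p\to0$ with $\lambda,\rho$ and the original cdfs $F_1,F_2$ held fixed.
\end{enumerate}
\end{theorem}

The proof is in Appendix C. Since (a) is uniform and $d_N\ge0$, the gain in (c) is not offset by a first-order loss at nearby parameters, as happens with Hodges' estimator. The lower bound in \eqref{gain} rests on a Gaussian inequality, Lemma~\ref{l5}. That inequality applies because the multinomial likelihood weights each threshold by its inverse variance, which gives $E\|W\|^2=1$. We have not optimized the constant $200$.

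\section{Relation to the simulation study and the malaria data}\label{s4}

TLL report ratios $\MSE(\hat\lambda)/\MSE(\tilde\lambda)$ between about $0.44$ and $0.98$ for $N=200$ and $N=400$. In both of their scenarios the components have a common support. By Theorem~\ref{t3}(b), all these ratios tend to one as $N$ grows.

Theorem~\ref{t2}(a) suggests why this limit is approached slowly. The constraint involves $\sqrt N\beta F_2$, so it remains relevant on an interval where that function hardly increases. In their gamma scenario, on the original scale, $F_1(1)\approx0.63$ and $F_2(1)\approx0.0004$. Thus $\sqrt N\beta F_2$ rises by less than $0.01$ over most of the nonmalaria distribution. This is only a qualitative explanation, and the reported ratios below $1/2$ are not accounted for by first-order theory.

For the malaria survey, TLL obtain $(\hat\lambda,\hat p)=(0.545,0.439)$ and $(\tilde\lambda,\tilde p)=(0.541,0.438)$. The signs of both differences are forced by Lemma~\ref{l1}(a).

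\section{Conclusion}\label{s5}

We have obtained a finite-sample bound, the limiting distribution and the first-order risk of the maximum multinomial likelihood estimator, with or without trimming. For $(\lambda,p)$ it is asymptotically never worse than the binomial estimator. It is strictly better exactly when the retained range contains an interval with nonmalaria mass but no malaria mass. Our results concern global maximizers. We have not studied the convergence of the EM-algorithm to them, or the kernel estimator of the posterior probability of malaria.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Carolan, C. and Dykstra, R. (1999). Asymptotic behavior of the Grenander estimator at density flat regions. \emph{Canad. J. Statist.} 27, 557--566.

Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.

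Chernoff, H. (1981). A note on an inequality involving the normal distribution. \emph{Ann. Probab.} 9, 533--535.

Freyberger, J. and Kappenberg, J. (2026). Minimax choice of projection geometry under linear inequality constraints. arXiv:2609.32725.

Geyer, C. J. (1994). On the asymptotics of constrained $M$-estimation. \emph{Ann. Statist.} 22, 1993--2010.

Lee, C.-I. C. (1981). The quadratic loss of isotonic regression under normality. \emph{Ann. Statist.} 9, 686--688.

Lee, C.-I. C. (1988). Quadratic loss of order restricted estimators for treatment means with a control. \emph{Ann. Statist.} 16, 751--758.

Lee, K., Bhattacharya, B. B., Qin, J. and Small, D. S. (2016). Nonparametric inference for distributional treatment effects in instrumental variable models. arXiv:1605.03868.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.

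Patra, R. K. and Sen, B. (2016). Estimation of a two-component mixture model with applications to multiple testing. \emph{J. R. Statist. Soc.} B 78, 869--893.

Qin, J., Garcia, T. P., Ma, Y., Tang, M.-X., Marder, K. and Wang, Y. (2014). Combining isotonic regression and EM algorithm to predict genetic risk under monotonicity constraint. \emph{Ann. Appl. Statist.} 8, 1182--1208.

Qin, J. and Leung, D. H. Y. (2005). A semiparametric two-component ``compound'' mixture model and its application to estimating malaria attributable fractions. \emph{Biometrics} 61, 456--464.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley.

Shinozaki, N. and Chang, Y.-T. (1999). A comparison of maximum likelihood and best unbiased estimators in the estimation of linear combinations of positive normal means. \emph{Statist. Decisions} 17, 125--136.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.

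Tian, Z., Liang, K. and Li, P. (2025). Maximum multinomial likelihood estimation in compound mixture model with application to malaria study. arXiv:2507.15623.

Westling, T., van der Laan, M. J. and Carone, M. (2020). Correcting an estimator of a multivariate monotone function with isotonic regression. \emph{Electron. J. Statist.} 14, 3032--3069.

\endgroup

\section*{Appendix A: Proof of Theorem \ref{t1}}

\subsection*{Technical preparation}

Let $\bar T=T\cup\{0,\infty\}$, where every cdf equals $0$ at $0$ and $1$ at $\infty$. On $\bar T$, define
\[
\hat B=\hat\beta\hat F_2,\qquad \tilde B=\tilde G-\hat\alpha\tilde F_1,\qquad R=\tilde B-\hat B=(\tilde G-\hat G)+\hat\alpha(\hat F_1-\tilde F_1),
\]
\[
\hat v_1=N\hat F_1(1-\hat F_1)/m_+,\qquad \hat v_2=N\hat G(1-\hat G)/n_+,\qquad \hat v=\hat v_2+\hat\alpha^2\hat v_1 .
\]
We use the convention $0/0=0$. We say that $\hat B$ jumps \emph{at} $t$ if $\hat B(t)$ exceeds its value at the preceding point of $\bar T$, and \emph{after} $t$ if it jumps at the next point.

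The first lemma shows that $\hat B$ is a weighted isotonic regression of $\tilde B$. Its part (c) has the form of the classical block conditions (Robertson et al., 1988, Chapter 1).

\begin{lemma}\label{l1}
Suppose $0<\tilde p,\tilde r<1$.
\begin{enumerate}
\item[(a)] $\kappa:=\rho(\tilde r-\hat r)=(1-\rho)(\hat p-\tilde p)\ge0$.
\item[(b)] On $T$, $\tilde G-\hat G=\hat v_2R/\hat v$ and $\hat F_1-\tilde F_1=\hat\alpha\hat v_1R/\hat v$. In particular, $|\tilde G-\hat G|\le|R|$ and $|\hat F_1-\tilde F_1|\le(n_+/m_+)|R|$.
\item[(c)] If $\hat B$ jumps after $t\in T$, then $R(t)\le0$ and $\int_{[s,t]}R/\hat v\,d\nu_N\le0$. If it jumps at $s\in T$, then $R(s)\ge0$ and $\int_{[s,t]}R/\hat v\,d\nu_N\ge0$. The integral inequalities hold whenever $\hat v>0$ on $T\cap[s,t]$. Moreover,
\begin{equation}\label{sand}
\min_{u\in\bar T,\,u\ge t}\tilde B(u)\le\hat B(t)\le\max_{u\in\bar T,\,u\le t}\tilde B(u),\qquad t\in T.
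\end{equation}
\item[(d)] Suppose $\hat\beta>0$. Let $K=\hat F_2$, or let $K=I(\cdot\ge t^*)$ where $\hat B$ jumps at $t^*\in\bar T$. Then
\begin{equation}\label{score}
\kappa=\hat\alpha\int\frac{R(K-\hat F_1)}{\hat v}\,d\nu_N .
\end{equation}
Also $\hat\alpha\hat\beta|\hat F_2-\hat F_1|\le\hat v$, and hence $\kappa\le\|R\|_T/\hat\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maximum of \eqref{lik} is finite, so $0<\hat r\le\hat p<1$ and $\hat\alpha>0$.

For (a), add the same constant to the logits of $p$ and $r$. This leaves $\alpha$ unchanged, and differentiation gives $m(\tilde p-\hat p)+n(\tilde r-\hat r)=0$. If $\hat r>\tilde r$, lowering $r$ to $\tilde r$ increases $J(\tilde r,r)$ and lowers $\alpha$ to some $\alpha'$. The pair $(\hat F_1,\hat G)$ remains feasible, because $\hat G-\alpha'\hat F_1=\hat B+(\hat\alpha-\alpha')\hat F_1$. This contradicts maximality.

For (b), fix $(\hat p,\hat r)$. Maximize the integral in \eqref{lik} over nondecreasing $B:T\to[0,\hat\beta]$ and \emph{arbitrary} $F:T\to[0,1]$, with $F$ in place of $F_1$ and $G'=\hat\alpha F+B$ in place of $G$. Every maximizer of this relaxed problem satisfies
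\begin{equation}\label{foc}
m_+(F-\tilde F_1)=\hat\alpha n_+F(1-F)\frac{\tilde G-G'}{G'(1-G')}.
\end{equation}
Where $0<F<1$, this is the first-order condition. Where $F\in\{0,1\}$, finiteness of the likelihood forces $\tilde F_1=F$.

We claim that $F$ is nondecreasing. Let $s<t$ be adjacent in $T$. If $B(s)=B(t)$, then $F(s)$ and $F(t)$ maximize strictly concave functions on $[0,1]$. The second function has the larger derivative, since $\tilde F_1$ and $\tilde G$ are nondecreasing. Hence $F(s)\le F(t)$. If $B(s)<B(t)$, we are free to raise $B(s)$ or lower $B(t)$, so $G'(s)\ge\tilde G(s)$ and $G'(t)\le\tilde G(t)$. Then \eqref{foc} gives $F(s)\le\tilde F_1(s)\le\tilde F_1(t)\le F(t)$.

The relaxation therefore does not increase the maximum, and $(\hat F_1,\hat B)$ satisfies \eqref{foc}. This yields the identities in (b) where $0<\hat G<1$. Where $\hat G\in\{0,1\}$, we have $\tilde G=\hat G=\hat F_1=\tilde F_1$ and $R=0$. The last bound in (b) follows from $\hat\alpha\hat F_1(1-\hat F_1)\le\hat G(1-\hat G)$, which holds by concavity.

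For (c), if $\hat B$ jumps after $t$, we may raise it slightly at $t$ alone or on all of $T\cap[s,t]$. By (b), $R$ has the sign of $\tilde G-\hat G$, and $n_+(\tilde G-\hat G)/\{\hat G(1-\hat G)\}=NR/\hat v$. This proves the first assertion, and the second is symmetric. Applying them at the ends of the block on which $\hat B=\hat B(t)$ gives \eqref{sand}, since $R(0)=R(\infty)=0$.

For (d), keep $\hat p$ and $\hat F_1$ fixed. Change $r$ so that $\alpha=\hat\alpha+\epsilon$, and replace $\hat B$ by $\hat B-\epsilon K$. This is feasible for small $|\epsilon|$. The logit of $r$ has derivative $1/\hat\alpha$ at $\epsilon=0$, and $\hat G$ changes by $\epsilon(\hat F_1-K)$, which vanishes where $\hat G\in\{0,1\}$. Setting the derivative of \eqref{lik} to zero gives \eqref{score}. Finally,
\[
\hat\alpha\hat\beta(\hat F_2-\hat F_1)=\hat\beta\hat F_2(1-\hat G)-\hat\beta(1-\hat F_2)\hat G .
\]
Both products on the right lie in $[0,\hat G(1-\hat G)]$, and $\hat G(1-\hat G)\le\hat v$.
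\end{proof}

We will also use the identity
\begin{equation}\label{ident}
\tilde B-\hat\beta F_2=(\tilde G-G)-\hat\alpha(\tilde F_1-F_1)+(\hat\beta-\beta)(F_1-F_2).
\end{equation}

\subsection*{Proof of Theorem \ref{t1}}

Constants $C$ depend only on $c$ and may change from line to line. Since $D\le4$, we may assume that $\Delta$ is below a small constant depending on $c$. Then $\tilde p\in[c/2,1-c/2]$, $\tilde r\le1-c/2$, $m_+\ge N/C$, and
\[
|\tilde p-p|+|\tilde r-r|+|\tilde\alpha-\alpha|+\|\tilde F_1-F_1\|_\infty+\|\tilde G-G\|_\infty\le C\Delta .
\]
It suffices to prove this bound with hats in place of tildes and with $\|\cdot\|_T$. Indeed, $\lambda=1-r/p\le\beta$ and $\beta F_2=G-\alpha F_1$. If $\tilde r=0$, all terms of \eqref{lik} can be maximized simultaneously, and the two sets of quantities agree. So assume $\tilde r>0$. By \eqref{odds} and Lemma~\ref{l1}(a),
\begin{equation}\label{kap}
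0\le\kappa/C\le\tilde\alpha-\hat\alpha\le C\kappa .
\end{equation}

In the first step, we bound the cdfs. Let $B^\circ=\beta F_2+(\alpha-\hat\alpha)F_1=G-\hat\alpha F_1$ if $\hat\alpha\le\alpha$, and let $B^\circ=\hat\beta F_2$ otherwise. In the second case $\alpha<\hat\alpha\le\tilde\alpha$, so $|\hat\beta-\beta|\le C\Delta$ and \eqref{ident} applies. In both cases $B^\circ$ is nondecreasing from $0$ to $\hat\beta$, and $\|\tilde B-B^\circ\|_T\le C\Delta$. By \eqref{sand},
\[
\|\hat B-B^\circ\|_T\le C\Delta,\qquad\|R\|_T\le C\Delta .
\]
Lemma~\ref{l1}(b) now gives $\|\hat F_1-F_1\|_T+\|\hat G-G\|_T\le C\Delta$. In particular, we may assume $\|\hat F_1-F_1\|_T\le1/8$.

In the second step, we show that $\kappa\le C\Delta$, which bounds the errors of $\hat p$, $\hat r$ and $\hat\alpha$. If $\hat\alpha\le1/2$, this follows from Lemma~\ref{l1}(d). If $\alpha-\hat\alpha\le4\|\hat B-B^\circ\|_T$, it follows from \eqref{kap}. In the remaining case, let $s$ be the last point of $\bar T$ with $F_1\le1/4$, and let $t$ be the first with $F_1\ge3/4$. Then
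\[
B^\circ(t)-B^\circ(s)\ge(\alpha-\hat\alpha)/2>2\|\hat B-B^\circ\|_T ,
\]
so $\hat B$ jumps at some $t^*\in(s,t]$. Take $K=I(\cdot\ge t^*)$. At points of $T$ before $t^*$,
\[
\hat\alpha|K-\hat F_1|\le\hat G,\qquad 1-\hat G\ge\hat\alpha(1-\hat F_1)\ge1/16 .
\]
At the other points, $\hat\alpha|K-\hat F_1|\le1-\hat G$ and $\hat G\ge1/16$. Thus $\hat\alpha|K-\hat F_1|\le16\hat v$, and \eqref{score} gives $\kappa\le16\|R\|_T\le C\Delta$.

The Kolmogorov distance for a sample of size $m$ exceeds $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$ (Massart, 1990). This gives the tail bound. If $q=0$, the empirical cdfs are constant between successive points of $\bar T$. On such a half-open interval, $F_1$ varies by at most $2\|\tilde F_1-F_1\|_\infty$ and $\lambda F_2$ by at most $2\|\tilde G-G\|_\infty$. This gives the last assertion.\qed

\section*{Appendix B: Proof of Theorem \ref{t2}}

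\subsection*{Technical preparation}

Under A1, the numbers $\pi_1,\pi_2,\alpha,\beta$ are bounded away from zero. Since $H(u)=u$, it follows that $F_1$, $F_2$, $G$ and $v$ are uniformly Lipschitz, that $G$ has slope at least $\alpha$, and that
\begin{equation}\label{vb}
u(1-u)/C\le v(u)\le Cu(1-u),\qquad |F_1-F_2|\le Cv .
\end{equation}

By the theorems of Donsker and Skorokhod, there are two independent arrays of uniform samples whose empirical processes converge uniformly, almost surely, to Brownian bridges $\BB_X$ and $\BB_Y$. Generate the data from these arrays by the quantile transformation. Set
\[
Z_p=\frac{\BB_X(p)}{\sqrt{1-\rho}},\qquad U=\frac{\BB_X\circ F_X-(1-F_1)\BB_X(p)}{(1-p)\sqrt{1-\rho}},
\]
and define $Z_r$ and $V$ from $\BB_Y$ in the same way. A covariance calculation shows that these variables have the joint law stated in Section~\ref{s3}.

To prove uniform convergence in probability, it suffices to prove almost sure convergence along every sequence of parameters satisfying A1--A2. We fix such a sequence, suppress its index, and fix a sample point outside a null set. All $o(1)$ and $O(1)$ terms in this appendix refer to that sample point. The differences
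\[
\sqrt N(\tilde p-p)-Z_p,\quad \sqrt N(\tilde r-r)-Z_r,\quad \sqrt N(\tilde F_1-F_1)-U,\quad \sqrt N(\tilde G-G)-V
\]
are $o(1)$, uniformly on $[0,1]$. The functions $U$ and $W$ vanish at $0$ and $1$, and their H\"older constants of order $1/3$ are $O(1)$. The positive values have no ties, $\epsilon_N:=\sup_{0<u\le1}|t_{\lceil ku\rceil}-u|\to0$, and $\nu_N\to\nu$ in Kolmogorov distance. By Theorem~\ref{t1},
\[
\hat x:=\sqrt N(\hat\beta-\beta)=O(1),\qquad \sqrt N\|R\|_T=O(1),\qquad \|\hat v-v\|_T+\|\hat v_1-v_1\|_T\to0 .
\]

\begin{lemma}\label{l2}
Let $y(0)=y(1)=0$ and $|y(t)-y(s)|\le\Lambda|t-s|^{1/3}$ on $[0,1]$. For $M>0$, let $f$ be the projection of $y$ onto $\cK_M$. Put $\Gamma=MF_2+y$, and let $A=MF_2+f$ be a nondecreasing version on $(q,1-q)$ with values in $[0,M]$.
\begin{enumerate}
\item[(a)] Let $0<a<M$. If $\{A>a\}$ is nonempty with infimum $s$, then $s>0$, $\Gamma(s)\ge a$, and $\int_s^t(\Gamma-a)d\mu\ge0$ for all $t\in(s,1)$. If $\{A<a\}$ is nonempty with supremum $t$, then $t<1$, $\Gamma(t)\le a$, and $\int_s^t(\Gamma-a)d\mu\le0$ for all $s\in(0,t)$.
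\item[(b)] $f$ is continuous, $|f|\le\Lambda$, and $f(t)-f(s)\le\Lambda(t-s)^{1/3}$ for $s<t$.
\item[(c)] If $q=0$, then $f(u)\to0$ as $u(1-u)\to0$, at a rate depending only on $\Lambda$ and $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, we prove only the first half of (a). If $s=0$, then $q=0$ and $f>a/2$ near zero, which contradicts $f\in\cH$. Subtracting $\min(A-a,\epsilon)$ from $A$ on $(s,t)$ is feasible. Hence $\int_s^t(\Gamma-A)\min(A-a,\epsilon)d\mu\ge0$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$, we obtain
\[
\int_s^t(\Gamma-a)d\mu\ge\int_s^t(\Gamma-A)d\mu\ge0 .
\]
Letting $t\downarrow s$ gives $\Gamma(s)\ge a$.

For (b), letting $a\uparrow A(u)$ in (a) gives $f(u)\le\sup_{s\le u}|y(s)|\le\Lambda u^{1/3}$. This is also true if $A(u)=0$. Symmetrically, $f(u)\ge-\Lambda(1-u)^{1/3}$. If $A(s)<a'<a<A(t)$, then (a) provides $s\le s'\le t'\le t$ with $\Gamma(s')\le a'$ and $\Gamma(t')\ge a$. Therefore
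\[
0\le A(t)-A(s)\le M\{F_2(t)-F_2(s)\}+\Lambda(t-s)^{1/3},
\]
which proves (b).

For (c), by symmetry it remains to show that $f(u)<-\epsilon$ keeps $u$ away from zero. Take $a=MF_2(u)-\epsilon$ and $t=\sup\{A<a\}$. On $[u,t]$ we have $\Gamma-a\ge\epsilon+y$. By (a), $y(t)\le-\epsilon$, so $t\ge(\epsilon/\Lambda)^3$. Also $\epsilon\mu[u,t]\le\int|y|d\mu\le C\Lambda$. Since $\mu[u,t]\ge C^{-1}\log(t/u)$, the claim follows.
\end{proof}

The next lemma compares the estimator with this projection. It requires no lower bound on the slope of $F_2$.

\begin{lemma}\label{l3}
Let $x=\hat x+o(1)$, $M=\sqrt N\beta+x$ and $y=W+x(F_1-F_2)$. Let $f$ be the projection of $y$ onto $\cK_M$. Then, uniformly on $T\cap(q,1-q)$,
\[
\sqrt N\hat B=MF_2+f+o(1),\qquad \sqrt NR=y-f+o(1).
\]
Further, with $f=0$ outside $(q,1-q)$,
\begin{equation}\label{riem}
\int|f(t_{\lceil ku\rceil})-f(u)|\,d\nu(u)\to0 .
\end{equation}
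\end{lemma}

\begin{proof}
Use the notation of Lemma~\ref{l2}, where now $\Lambda=O(1)$ and $\int|y|d\mu=O(1)$. Put $\hat A=\sqrt N\hat B$. By \eqref{ident},
\begin{equation}\label{target}
\sqrt N\tilde B=\Gamma+o(1)
\end{equation}
uniformly. For the first two assertions it thus suffices to show that $\hat A-A\to0$.

Suppose that, along a subsequence, $A(u)-\hat A(u)>\epsilon>0$ at some $u\in T\cap(q,1-q)$. Choose $\hat A(u)<a'<a<A(u)$ with $a-a'=\epsilon$. Let $s=\inf\{A>a\}$, and let $t$ be the last point of $T$ with $\hat A<a'$. Then $s\le u\le t$. For large $N$ we have $a'<M-\epsilon<\sqrt N\hat\beta$, so $\hat B$ jumps after $t$. Lemmas~\ref{l1}(c) and \ref{l2}(a) give
\begin{equation}\label{ends}
a-y(s)\le MF_2(s)\le MF_2(t)\le a'-y(t)+o(1),\qquad \int_s^t(\Gamma-a)d\mu\ge0 .
\end{equation}
Hence $y(s)-y(t)\ge\epsilon-o(1)$. Along a further subsequence, $s\to s_0$ and $t\to t_0$ with $q\le s_0<t_0\le1-q$.

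Suppose first that $t_0=1$. Then $y(t)\to0$, so $\Gamma-a\le-\epsilon+y+o(1)$ on $[s,t]$. As $\mu[s,t]\to\infty$, this contradicts \eqref{ends}.

Now let $t_0<1$. For any $s'<t$ that stays away from zero, Lemma~\ref{l1}(c) and \eqref{target} give
\begin{equation}\label{disc}
\int_{[s',t]}\frac{\Gamma-a'}{\hat v}\,d\nu_N\le o(1).
\end{equation}
If $s_0>0$, take $s'=s$. By \eqref{ends}, the monotone function $MF_2-a'$ is $O(1)$ on $[s,t]$. The functions $y$ and $1/v$ are bounded and equicontinuous there. We may therefore replace $d\nu_N/\hat v$ by $d\mu$ in \eqref{disc}. But \eqref{ends} gives $\int_s^t(\Gamma-a')d\mu\ge\epsilon\mu[s,t]$, which is bounded away from zero. This is a contradiction.

If $s_0=0$, then $y(s)\to0$, so $\Gamma-a'\ge\epsilon+y-o(1)$ on $[s,t]$. For each fixed $s'\in(0,t_0)$, \eqref{disc} yields $\epsilon\mu[s',t]\le\int|y|d\mu+o(1)$. This fails for small $s'$.

Thus $\limsup\max(A-\hat A)\le0$. Reversing the order of $[0,1]$ and replacing each cdf by its complement gives the opposite bound.

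To prove \eqref{riem}, let $q+\epsilon_N<u<1-q-\epsilon_N$. By Lemma~\ref{l2}(b), both $f(u)$ and $f(t_{\lceil ku\rceil})$ lie between $f(u+\epsilon_N)-o(1)$ and $f(u-\epsilon_N)+o(1)$. Since $f$ is bounded, the integral of $f(u-\epsilon_N)-f(u+\epsilon_N)$ over these $u$ is $O(\epsilon_N)$. The remaining $u$ also contribute $O(\epsilon_N)$.
\end{proof}

\begin{lemma}\label{l4}
For fixed parameters, $\cK_M$ increases with $M$, and the closure of $\bigcup_M\cK_M$ is $\cK$.
\end{lemma}

\begin{proof}
Monotonicity in $M$ is immediate. The closure $\cK'$ is a convex cone contained in $\cK$. Let $S=(0,1)\cap\supp F_2$, and take $s\in(0,1)$ and $t\in S$. If $K$ is the cdf of $F_2$ conditioned on a small neighbourhood of $t$, then $I_{[s,1)}-K\in\cK_M$ for large $M$. Shrinking the neighbourhood gives $I_{[s,1)}-I_{[t,1)}\in\cK'$.

For a gap $(a,a')$ with both ends in $S$, we thus obtain $\pm I_{(a,a')}$ and $I_{[s,a')}$ for $a<s<a'$. For a gap $(0,a')$ we obtain $I_{[s,a')}$, and for a gap $(a,1)$ we obtain $-I_{[a,s)}$. By approximation with monotone step functions, $\cK'$ contains the restriction of any $f\in\cK$ to any gap. For $s<t$ in $S$, subtracting the indicators of the intervening gaps shows that $\pm I_{[s,t)\cap S}\in\cK'$. These functions span a dense subset of the functions in $\cH$ that vanish off $S$. Summing the restrictions of $f$ to $S$ and to the gaps gives $f\in\cK'$.
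\end{proof}

\subsection*{Proof of Theorem \ref{t2}}

We start with (a). Lemma~\ref{l1}(a) and a Taylor expansion of \eqref{odds} give
\begin{equation}\label{lin}
\sqrt N\kappa=\frac{\alpha(\hat x-\xi)}{\sigma^2}+o(1),\qquad
\sqrt N(\hat\lambda-\lambda,\hat p-p)^\tT=Z+b(\hat x-\xi)+o(1).
\end{equation}
Apply Lemma~\ref{l3} with $x=\hat x$, and multiply \eqref{score}, with $K=\hat F_2$, by $\sqrt N$. The integrand is $O(1)$ on $T$ by Lemma~\ref{l1}(d), and $(y-f)(F_1-F_2)/v=O(1)$ by \eqref{vb}. Short intervals at the ends of $(q,1-q)$ therefore contribute arbitrarily little. Away from the ends, we use $\hat v-v\to0$, Theorem~\ref{t1} and Lemma~\ref{l3}, including \eqref{riem}. We obtain
\begin{equation}\label{ascore}
(\hat x-\xi)/\sigma^2+\langle y-f,F_1-F_2\rangle=o(1).
\end{equation}

Let $Q(x)=\min\{L(x,g):g\in\cK_{\sqrt N\beta+x}\}$. The constraint is jointly convex in $(x,g)$, so $Q(x)-(x-\xi)^2/\sigma^2$ is convex. Moreover, $Q(x)\le L\{x,(\sqrt N\beta+x)f/M\}$, with equality at $\hat x$. A convex function touched from above by a differentiable function at an interior point is differentiable there, with the same derivative. Hence
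\[
Q'(\hat x)/2=(\hat x-\xi)/\sigma^2+\langle y-f,\,F_1-F_2-f/M\rangle .
\]
Since $0\in\cK_M$, both $\|f\|$ and $\|y-f\|$ are at most $\|y\|=O(1)$. As $M\to\infty$, \eqref{ascore} gives $Q'(\hat x)\to0$. Strong convexity then yields $\hat x-x_N\to0$.

The assertion for $(\hat\lambda,\hat p)$ follows from \eqref{lin}. The assertion for $\hat F_2$ follows from Lemma~\ref{l3} with $x=x_N$. For $\hat F_1$, use $\hat F_1-\tilde F_1=\hat\alpha\hat v_1R/\hat v$. The ratios $\hat v_1/\hat v$ and $v_1/v$ are bounded, and their difference tends to zero uniformly on compact subsets of $(0,1)$. Near $0$ and $1$, the function $y-f$ is uniformly small by Lemma~\ref{l2}(c). This proves (a).

For (b), recall that projections onto an increasing sequence of closed convex sets converge to the projection onto the closure of their union. By Lemma~\ref{l4}, $(x_N,f_N)\to(x_\infty,f_\infty)$ in $\R\times\cH$ almost surely. Hence $\zeta_N\to\zeta_\infty$, and $\zeta_{jN}\to\zeta_{j\infty}$ in $L^2(\nu)$. By (a), \eqref{riem} and boundedness, $\sqrt N(\hat F_j-F_j)(t_{\lceil ku\rceil})-\zeta_{jN}(u)\to0$ in $L^2(\nu)$. This proves (b).\qed

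\section*{Appendix C: Proof of Theorem \ref{t3}}

\subsection*{Technical preparation}

Give $\R\times\cH$ the product Hilbert norm, and write $z_0$ for the first coordinate of $z$. The next proof combines the identity of Stein (1981) with a Hermite expansion, as in Chernoff's (1981) proof of his variance inequality.

\begin{lemma}\label{l5}
Let $\eta_0\sim N(0,1)$ be independent of a centred Gaussian element $W$ of $\cH$ with $E\|W\|^2=1$. Suppose $\delta:\R\times\cH\to[0,\infty)$ satisfies
\begin{enumerate}
\item[(i)] $z\mapsto z_0+2\delta(z)$ is $1$-Lipschitz;
\item[(ii)] $\delta(tz)\ge t\delta(z)$ for all $t\ge1$.
\end{enumerate}
Then $E\{\eta_0+\delta(\eta_0,W)\}^2\le1-E\delta(\eta_0,W)^2/200$.
\end{lemma}

\begin{proof}
Write $W=\sum_{j\ge1}\sqrt{\tau_j}\,\eta_j\phi_j$, with orthonormal $\phi_j$, independent standard normal $\eta_j$, and $\tau_1\ge\tau_2\ge\cdots>0$. As $\delta$ is Lipschitz, it suffices to treat finite partial sums. Then $\sum_{j\ge1}\tau_j\le1$, and $\tau_j\le1/2$ for $j\ge2$. Put $\tau_0=1$, and regard $\delta$ as a function of $(\eta_0,\eta_1,\ldots)$. Conditions (i) and (ii) imply that, almost everywhere,
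\begin{equation}\label{grad}
\sum_{j\ge0}\frac{(\partial_j\delta)^2}{\tau_j}\le-\partial_0\delta,\qquad \delta\le\sum_{j\ge0}\eta_j\partial_j\delta .
\end{equation}
Let $a_{\mathbf i}$ be the coefficients of $\delta$ in the orthonormal Hermite basis, indexed by $\mathbf i=(i_0,i_1,\ldots)$. Define
\[
\mathcal E=2\sum_{j\ge0}\frac{E(\partial_j\delta)^2}{\tau_j}-\var\delta=\sum_{\mathbf i\ne0}w_{\mathbf i}a_{\mathbf i}^2,\qquad w_{\mathbf i}=2\sum_j\frac{i_j}{\tau_j}-1\ge1 .
\]
By Stein's identity and \eqref{grad},
\[
1-E(\eta_0+\delta)^2=-2E\partial_0\delta-E\delta^2\ge\mathcal E-(E\delta)^2 .
\]
We will show that $(E\delta)^2\le0.99\,\mathcal E$. The right side above is then at least $\mathcal E/100$, while $E\delta^2\le2\mathcal E$, and the lemma follows.

Write $\mathcal E=\mathcal E_0+\mathcal E_1$, where $\mathcal E_0$ collects the terms that involve only $\eta_0$. Let $\He_l$ be the monic Hermite polynomials, so that $E\He_l(\eta_0)^2=l!$. Set
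\[
\omega=1-\frac{\He_2(\eta_1)}{10}+\frac{\He_4(\eta_1)}{100}=\frac{(\eta_1^2-8)^2+49}{100}>0 .
\]
Multiply the second inequality in \eqref{grad} by $\omega$ and integrate by parts. Using $(s^2-1)\He_l(s)-s\He_l'(s)=\He_{l+2}(s)+l\He_l(s)$, we get
\begin{equation}\label{mean}
E\delta\le\gamma+E(\delta P),\qquad \gamma=E\{\delta\,\He_2(\eta_0)\},
\end{equation}
where
\[
P=0.9\,\He_2(\eta_1)-0.07\,\He_4(\eta_1)+0.01\,\He_6(\eta_1)+(\omega-1)\He_2(\eta_0)+\omega\sum_{j\ge2}\He_2(\eta_j).
\]

To bound $\gamma$, let $g(\eta_0)=E(\delta\mid\eta_0)$. Then $g'\le0$ by \eqref{grad}, and $\gamma=E\{\eta_0g'(\eta_0)\}$. The Cauchy--Schwarz inequality on $\{\eta_0<0\}$ gives $Eg'^2\ge2\gamma_+^2$. The Hermite expansion gives $Eg'^2-\var g\ge\gamma^2/2$. Adding the two, we obtain $\gamma_+^2\le0.4\,\mathcal E_0$.

No Hermite term of $P$ involves only $\eta_0$. Hence $\{E(\delta P)\}^2\le\mathcal E_1\sum P_{\mathbf i}^2/w_{\mathbf i}$, where $P_{\mathbf i}$ are the coefficients of $P$. The terms in $\eta_1$ alone contribute at most
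\[
\tau_1\Big(\frac{0.81\cdot2}{3}+\frac{0.0049\cdot24}{7}+\frac{0.0001\cdot720}{11}\Big)<0.564\,\tau_1
\]
to this sum. Since $E(\omega-1)^2=0.0224$, the term $(\omega-1)\He_2(\eta_0)$ contributes at most $0.0448/7=0.0064$. For $j\ge2$, the term $\omega\He_2(\eta_j)$ contributes at most
\[
\frac{2\tau_j}{4-\tau_j}+\frac{0.0448\,\tau_j}{4}\le\Big(\frac47+0.0112\Big)\tau_j<0.583\,\tau_j .
\]
The total is below $0.59$. By \eqref{mean},
\[
0\le E\delta\le\sqrt{0.4\,\mathcal E_0}+\sqrt{0.59\,\mathcal E_1}\le\sqrt{0.99\,\mathcal E}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l6}
For finite $N$, we have $(x_N-\xi)/\sigma=\delta(\xi/\sigma,W)$ for a nonnegative function $\delta$ that satisfies (i) and (ii) of Lemma~\ref{l5}.
\end{lemma}

\begin{proof}
Let $\cC\subset\R\times\cH$ be the closed convex cone of the points $(M/\sigma,A-MF_1)$, where $M\ge0$ and $A$ is nondecreasing with values in $[0,M]$. Let $\Pi_\cC$ be the projection onto $\cC$, and put
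\[
\delta_\cC(z)=(\Pi_\cC z)_0-z_0,\qquad \vartheta=(1/\sigma,F_2-F_1).
\]
The substitution $M=\sqrt N\beta+x$, $A=MF_2+f$ gives the representation with $\delta(z)=\delta_\cC(z+\sqrt N\beta\vartheta)$. Taking $A=MF_1$ shows that $(1,0)\in\cC$, so $\delta\ge0$. Property (i) holds because $2\Pi_\cC-\mathrm{Id}$ is nonexpansive. Since $\delta_\cC$ is positively homogeneous, (ii) follows once we show that
\begin{equation}\label{mono}
s\mapsto\delta_\cC(z+s\vartheta)\quad\text{is nonincreasing for every }z .
\end{equation}

Let $\cC_j$ be the cone generated by the points $(1/\sigma,I_{[a,1)}-F_1)$, with $a\in(0,1)$ a multiple of $2^{-j}$. These cones increase, and their union is dense in $\cC$. To see this, replace $A$ by $0$ near $0$ and by $M$ near $1$, which changes it little in $\cH$ by \eqref{vb}, and then approximate by step functions. It thus suffices to prove \eqref{mono} for $\cC_j$.

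At every point, $\Pi_{\cC_j}$ agrees with the linear projection onto the span of some subset of the generators. We claim that $\delta_S(\vartheta)\le0$ for each such span $S$. This is clear for $S=\{0\}$. Otherwise the chosen points $a$ divide $(0,1)$ into cells. The span consists of the points $(M/\sigma,A-MF_1)$ with $M\in\R$, where $A$ is $0$ on the first cell, $M$ on the last cell, and an arbitrary constant on each other cell. Put $M=1+e$ and minimize over those constants. The squared distance from $\vartheta$ becomes
\[
\frac{e^2}{\sigma^2}+\int_{\rm first}(F_2+eF_1)^2d\mu+\int_{\rm last}\{1-F_2+e(1-F_1)\}^2d\mu+\sum_{\text{other cells }I}\mu(I)\var_I(F_2+eF_1),
\]
where $\var_I$ refers to $\mu$ normalized on $I$, and null cells are omitted. Two nondecreasing functions have nonnegative covariance, so the coefficient of $e$ in this quadratic is nonnegative. Its minimizer $\sigma\delta_S(\vartheta)$ is therefore nonpositive, as claimed.

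The continuous function $s\mapsto\delta_{\cC_j}(z+s\vartheta)$ thus agrees at each $s$ with one of finitely many nonincreasing affine functions. Hence it is nonincreasing.
\end{proof}

\subsection*{Proof of Theorem \ref{t3}}

We start with (a). For finite $N$, Lemmas~\ref{l5} and \ref{l6} give $x_N\ge\xi$ and the lower bound in \eqref{gain}. The upper bound holds because $Ex_N^2\ge E\xi_+^2=\sigma^2/2$. The point $(0,0)$ is feasible and projections are nonexpansive, so
\begin{equation}\label{dom}
x_N^2\le\xi^2+\sigma^2\|W\|^2,\qquad N\le\infty .
\end{equation}
For fixed parameters, $x_N\to x_\infty$ almost surely. Dominated convergence gives $d_N\to d_\infty$ and the case $N=\infty$ of \eqref{gain}.

The centred vector $Z-b\xi$ is independent of $(\xi,W)$, and hence of $x_N$. Therefore
\[
E\zeta_N\zeta_N^\tT=\Sigma-\sigma^2bb^\tT+(Ex_N^2)bb^\tT=\Sigma-d_Nbb^\tT .
\]
The fourth moments of $\zeta_N$ are uniformly bounded by \eqref{dom} and $E\|W\|^4\le3$. Those of $\sqrt N(\hat\lambda-\lambda,\hat p-p)$ are uniformly bounded by Theorem~\ref{t1}. Theorem~\ref{t2}(a) thus gives the expansion of $\MSE(\hat\lambda,\hat p)$. The same argument applies to $(\tilde\lambda,\tilde p)$, whose error is also at most $C\Delta$.

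Next we prove (b). If no gap meets $(q,1-q)$, then $\cK=\cH$. Hence $x_\infty=\xi$ and $f_\infty=W+\xi(F_1-F_2)$. If there are no gaps at all, $F_2$ is continuous and strictly increasing on $[0,1]$. In the construction of Appendix B, \eqref{target} gives, uniformly in $s\le t$,
\[
\sqrt N\{\tilde B(s)-\tilde B(t)\}=y(s)-y(t)-M\{F_2(t)-F_2(s)\}+o(1)\le o(1).
\]
Here we use equicontinuity of $y$ when $t-s$ is small, and $M\to\infty$ otherwise. By \eqref{sand}, $\sqrt N\|R\|_T\to0$. Lemma~\ref{l1}(d) gives $\sqrt N\kappa\to0$. The asserted equivalence follows from Lemma~\ref{l1}(a), (b) and $\hat F_2=(\tilde G-\hat\alpha\tilde F_1-R)/\hat\beta$.

We now consider (c). Since $H(u)=u$ is a convex combination of $F_1$ and $F_2$, the function $F_1-F_2$ has slope at least one on every gap. Consequently, if $g$ is Lipschitz and $g(0)=g(1)=0$, then
\begin{equation}\label{int}
g+x(F_1-F_2)\in\cK\quad\text{for all }x\ge\mathrm{Lip}(g).
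\end{equation}
Let $R_\infty=W+x_\infty(F_1-F_2)-f_\infty$. Optimality in $f$ gives $\langle R_\infty,f\rangle\le0$ for all $f\in\cK$. On the event $x_\infty=\xi$, optimality in $x$ gives $\langle R_\infty,F_1-F_2\rangle=0$. Applying \eqref{int} to $\pm g$ shows that $R_\infty$ is then orthogonal to a dense subset of $\cH$. Thus $W+\xi(F_1-F_2)\in\cK$, and $W$ has bounded variation on a fixed compact interval inside both a gap and $(q,1-q)$. This event has probability zero, because $W$ is continuous with quadratic variation $dG/\pi_2+\alpha^2dF_1/\pi_1$, which is positive on every interval.

Hence $x_\infty>\xi$ almost surely, and $d_\infty>0$ by \eqref{gain}. Both entries of $b$ are positive, so each coordinate of $\zeta_\infty$ exceeds the corresponding coordinate of $Z$. It therefore has positive mean. If it were normal, comparison of the right tails would force its variance to be at least that of the coordinate of $Z$. This is impossible, since its second moment is strictly smaller.

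Finally, we prove (d). By (a), the limiting ratio is $1-\varrho^2d_\infty/\sigma^2$, where $\varrho$ is the correlation between $\xi$ and the first coordinate of $Z$. It lies in $[1/2,1]$ by \eqref{gain}. That coordinate equals $(1-\lambda)(Z_p/p-Z_r/r)$, so $\varrho\to1$ as $p\to0$. Also $\sigma\to\infty$. It remains to show that $Ex_\infty^2/\sigma^2\to1/2$.

Write $\xi=\sigma\eta_0$, and keep $(\eta_0,\BB_1,\BB_2)$ fixed as $p\to0$. The numbers $\pi_1,\pi_2,\alpha,\beta$ stay away from zero. Thus \eqref{vb} and the H\"older bound on $W$ hold uniformly in $p$, and some gap has length bounded away from zero. The piecewise linear interpolants of $W$ approach $W$ in $\cH$, uniformly in $p$, as the mesh tends to zero. By \eqref{int}, $\dist\{W+x(F_1-F_2),\cK\}\to0$ as $x\to\infty$, again uniformly in $p$. Trying $x=\sigma(\eta_0)_++\sqrt\sigma$ therefore gives
\[
(x_\infty/\sigma-\eta_0)^2+\dist\{W+x_\infty(F_1-F_2),\cK\}^2\le(-\eta_0)_+^2+o(1).
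\]
On a gap, $F_2-F_1$ has slope at most $-1$, so $\dist(F_2-F_1,\cK)$ is bounded away from zero. The bound on the second term then shows that $x_\infty$ is bounded below. Together with the bound on the first term, this gives $x_\infty/\sigma\to(\eta_0)_+$ almost surely. By \eqref{dom}, the variables $x_\infty^2/\sigma^2$ are uniformly integrable. Hence $Ex_\infty^2/\sigma^2\to1/2$.\qed

\end{document}
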